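# A short proof of the linear error bound for approximate stopping criteria in canonical DC programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A canonical DC program minimizes a linear function over a closed convex set Ω from which the interior of a closed convex set C has been removed. Bigi, Frangioni and Zhang proved that the error caused by an inexact optimality test is at most linear in the tolerance, for small tolerances, provided that the tangent cone of Ω at some optimal solution is not contained in that of C. We derive this theorem directly from the definition of the tangent cone and one algebraic identity. Neither a dual description of the cone nor a compactness argument is needed. We also give short proofs of their two companion results for polyhedral C, including the equivalence between the cone condition and regularity when the sublevel sets are bounded.

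## 1. Introduction

The canonical form of a DC optimization problem is

$$
(CDC)\qquad \min\{\,dx \mid x\in\Omega\setminus\operatorname{int}C\,\},
$$

where $\Omega,C\subseteq\mathbb R^n$ are closed convex sets and $dx$ is the scalar product of $d\in\mathbb R^n$ with $x$. As in [1], we assume throughout that an optimal solution exists and that the data are normalized so that

$$
0\in\Omega\cap\operatorname{int}C,\qquad dx>0\quad\forall x\in\Omega\setminus\operatorname{int}C. \tag{1}
$$

Let $\gamma^*$ be the optimal value and put $D(\gamma)=\{x\in\Omega\mid dx\le\gamma\}$. A *feasible value* is the cost of a feasible point. The problem is *regular* if

$$
\gamma^*=\inf\{\,dx\mid x\in\Omega\setminus C\,\}. \tag{2}
$$

Cutting plane methods descending from Tuy's [6] test a feasible value $\gamma$ by checking whether $D(\gamma)\subseteq C$. The test is itself a nonconvex problem, so one may prefer to perform it only up to a tolerance $\varepsilon$; see [2, 3] for algorithms of this kind. Bigi, Frangioni and Zhang [1] measured the resulting error by a value function $\phi(\varepsilon)$. Their main result, [1, Theorem 3.7], says that $\phi$ is locally Lipschitz at $0$ if the tangent cones at some optimal solution $x^*$ satisfy $T(\Omega,x^*)\not\subseteq T(C,x^*)$.

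Their proof, the only one known to us, has three stages. The bound is first obtained from a polar vector and a direction with suitable properties [1, Proposition 3.4]. The cone $T(C,x^*)$ is then described through the polar vectors active at $x^*$, using compactness of the polar set [1, Lemma 3.5]. Finally, this description is used to produce the required vector and direction [1, Proposition 3.6].

We replace the three stages by a single argument in the original variables. A direction that is not tangent to $C$ still points out of $C$ after a slight tilt towards the origin. This already means that a short step of size $t$ in the original direction leaves a dilated set $(1+\delta t)C$, which is the desired estimate.

Several ingredients come from earlier work. The interpretation of the tolerance as a dilation of $C$ and the use of a segment in $\Omega$ are in [1]. So is the tilted direction, which occurs there inside the proof of Lemma 3.5. Working with an open set of directions that all leave a given set goes back to Dubovitskii and Milyutin [4]. Our contribution is the observation that the tilt proves the theorem by itself, so that the dual description of the cone need be neither proved nor quoted.

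Section 2 recalls the polar formulation in which the theorem is stated. Section 3 proves the theorem and then treats the polyhedral case. The only external results used are the elementary theorems separating a point from a convex set.

## 2. Polar Formulation and Value Function

Let $C^*=\{w\in\mathbb R^n\mid wy\le1\ \ \forall y\in C\}$ be the polar set of $C$. The results of [1] are phrased in terms of the problem

$$
\min\{\,dx\mid x\in\Omega,\ w\in C^*,\ wx\ge1\,\} \tag{3}
$$

and of the value function

$$
\phi(\varepsilon)=\inf\{\,dx\mid x\in\Omega,\ w\in C^*,\ wx>1+\varepsilon\,\},\qquad\varepsilon\ge0 .
$$

In both, the variable $w$ can be eliminated by separation [5, Section 11].

If $x\notin\operatorname{int}C$, there is $a\ne0$ with $ay\le ax$ for all $y\in C$. Then $ax>0$ by (1), and $w=a/(ax)\in C^*$ satisfies $wx=1$. Conversely, if $wx\ge1$ for some $w\in C^*$, then $\lambda x\notin C$ for all $\lambda>1$, so $x\notin\operatorname{int}C$. Thus (3) is a restatement of $(CDC)$, and its optimal value is $\gamma^*$.

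If $z\notin C$, there are $a\in\mathbb R^n$ and $\beta\in\mathbb R$ with $ay<\beta<az$ for all $y\in C$. Then $\beta>0$ because $0\in C$, and $w=a/\beta\in C^*$ satisfies $wz>1$. For $z\in C$ no such $w$ exists. Taking $z=x/(1+\varepsilon)$ gives

$$
\phi(\varepsilon)=\inf\{\,dx\mid x\in\Omega,\ x/(1+\varepsilon)\notin C\,\}. \tag{4}
$$

In particular, regularity means $\phi(0)=\gamma^*$. Comparing the constraints in (3) with those in the definition of $\phi$, we always have

$$
\gamma^*\le\phi(0)\le\phi(\varepsilon)\qquad\forall\varepsilon\ge0. \tag{5}
$$

The stopping criterion of [1] accepts a feasible value $\gamma$ when $wx\le1+\varepsilon$ for all $x\in D(\gamma)$ and $w\in C^*$. In that case every $x$ competing in the definition of $\phi(\varepsilon)$ has $dx>\gamma$, so

$$
0\le\gamma-\gamma^*\le\phi(\varepsilon)-\gamma^*. \tag{6}
$$

The error is therefore controlled by the growth of $\phi$ near $0$.

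## 3. Lipschitz Behaviour of the Value Function

The Bouligand tangent cone of a set $S$ at $x$ is

$$
T(S,x)=\{\,u\in\mathbb R^n\mid \exists\,t_k\downarrow0,\ u_k\to u\ \text{ with }\ x+t_ku_k\in S\,\}.
$$

The following is [1, Theorem 3.7], together with the fact, also noted in [1], that its hypothesis implies regularity.

**Theorem 3.1:** *Suppose that $T(\Omega,x^*)\not\subseteq T(C,x^*)$ for some optimal solution $(x^*,w^*)$ of (3). Then $\phi$ is locally Lipschitz at $0$, that is, there are $L>0$ and $\bar\varepsilon>0$ with*

$$
\phi(\varepsilon)-\phi(0)\le L\varepsilon\qquad\forall\varepsilon\in[0,\bar\varepsilon].
$$

*Moreover, the problem is regular.*

**Proof:** Take $u\in T(\Omega,x^*)\setminus T(C,x^*)$. Since $u\notin T(C,x^*)$, there are an open ball $U$ centred at $u$ and $\tau>0$ such that

$$
x^*+tz\notin C\qquad\forall t\in(0,\tau],\ \forall z\in U. \tag{7}
$$

Indeed, otherwise taking both $\tau$ and the radius equal to $1/k$ would give sequences as in the definition of the cone.

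Since $u\in T(\Omega,x^*)$, there are $v\in U$ and $s\in(0,\tau]$ with $x^*+sv\in\Omega$. Since $U$ is open, $v-\delta x^*\in U$ for some $\delta>0$. For every $t\in(0,s]$, the point $x^*+tv$ lies in $\Omega$ by convexity, while (7) gives

$$
\frac{x^*+tv}{1+\delta t}\;=\;x^*+\frac{t}{1+\delta t}\,(v-\delta x^*)\;\notin\;C. \tag{8}
$$

By (4), (5) and $dx^*=\gamma^*$, it follows that

$$
\gamma^*\le\phi(0)\le\phi(\delta t)\le\gamma^*+t\,dv\qquad\forall t\in(0,s].
$$

This is the required bound, with $\bar\varepsilon=\delta s$ and any positive $L\ge dv/\delta$. Letting $t\downarrow0$ gives $\phi(0)=\gamma^*$. ∎

Under the hypothesis of the theorem, (6) shows that any feasible value accepted with a tolerance $\varepsilon\le\bar\varepsilon$ is within $L\varepsilon$ of the optimum.

Convexity of $C$ was used only in Section 2, to translate the polar notation. If the problem is given as $(CDC)$ and $\phi$ is defined by (4), the estimate $\phi(\varepsilon)\le\gamma^*+L\varepsilon$ on $(0,\bar\varepsilon]$ follows from the cone condition by the same lines for an arbitrary set $C$, and in any real normed space.

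We now turn to polyhedral $C$. As $0\in\operatorname{int}C$, such a set is described by finitely many inequalities of the form $ax\le1$, and each of the vectors $a$ belongs to $C^*$. The next statement is [1, Theorem 3.8], with the boundedness assumption used in its proof made explicit.

**Theorem 3.2:** *Let $C$ be a polyhedron, and let $D(\gamma)$ be bounded for every feasible value $\gamma$. Then the problem is regular if and only if $T(\Omega,x^*)\not\subseteq T(C,x^*)$ for some optimal solution $(x^*,w^*)$ of (3).*

**Proof:** The cone condition implies regularity by Theorem 3.1.

Conversely, regularity gives points $x^k\in\Omega\setminus C$ whose costs are nonincreasing and tend to $\gamma^*$. They all lie in the compact set $D(dx^1)$. Passing to a subsequence, we may assume that $x^k\to x^*\in\Omega$ and that all the $x^k$ violate the same inequality $ax\le1$ of $C$. Then $ax^*\ge1$ and $dx^*=\gamma^*$, so $(x^*,a)$ is optimal for (3).

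Let $y$ be any term of the subsequence. By convexity, $u=y-x^*\in T(\Omega,x^*)$. Every $z$ near $u$ satisfies $a(x^*+z)>1$, and hence

$$
a(x^*+tz)=(1-t)\,ax^*+t\,a(x^*+z)>1\qquad\forall t\in(0,1].
$$

Therefore $u\notin T(C,x^*)$. ∎

When the sublevel sets are bounded, the two theorems yield [1, Corollary 3.9]: for a regular problem with polyhedral $C$, the function $\phi$ is locally Lipschitz at $0$. A direct argument gives this without boundedness. It uses only the condition $\Omega\not\subseteq C$, which every regular problem satisfies.

**Proposition 3.3:** *If $C$ is a polyhedron and $\Omega\not\subseteq C$, then $\phi$ is locally Lipschitz at $0$.*

**Proof:** By (4) and (5), $\phi(0)$ is finite. Choose $x^k\in\Omega\setminus C$ with $dx^k\to\phi(0)$, all violating the same inequality $ax\le1$ of $C$. Put $\delta=ax^1-1>0$. For $t\in[0,1)$, the point $x=(1-t)x^k+tx^1$ lies in $\Omega$ and satisfies $ax>1+\delta t$. Hence $\phi(\delta t)\le(1-t)\,dx^k+t\,dx^1$, and letting $k\to\infty$ gives

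$$
\phi(\delta t)-\phi(0)\le t\,\bigl(dx^1-\phi(0)\bigr)\qquad\forall t\in[0,1).\qquad∎
$$

Regularity is still needed to identify $\phi(0)$ with $\gamma^*$ in (6).

## 4. Conclusions

Under the tangent cone condition of [1], the linear relationship between tolerance and error comes down to identity (8), which converts a tilt of a direction into a dilation of $C$. The proof needs no description of either tangent cone beyond its definition. It also explains the constant $dv/\delta$: it is the cost of a direction that stays in $\Omega$ and leaves $C$, divided by a tilt which that direction can tolerate. Both quantities refer to an optimal solution, so the argument does not settle the question, raised in [1], of estimating the constant algorithmically.

## References

[1] G. Bigi, A. Frangioni and Q. Zhang, *Approximate optimality conditions and stopping criteria in canonical DC programming*, Optim. Methods Softw. 25 (2010), pp. 19–27.

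[2] G. Bigi, A. Frangioni and Q. Zhang, *Outer approximation algorithms for canonical DC problems*, J. Global Optim. 46 (2010), pp. 163–189.

[3] G. Bigi, A. Frangioni and Q. Zhang, *Beyond canonical DC-optimization: the single reverse polar problem*, J. Optim. Theory Appl. 155 (2012), pp. 430–452.

[4] A. Ya. Dubovitskii and A. A. Milyutin, *Extremum problems in the presence of constraints* (in Russian), Zh. Vychisl. Mat. Mat. Fiz. 5 (1965), pp. 395–453.

[5] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[6] H. Tuy, *Global minimization of a difference of two convex functions*, Math. Programming Stud. 30 (1987), pp. 150–182.
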